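\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Th}{\widehat{\mathrm{T}}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\ph}{\widehat{\mathrm{p}}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\tpath}{\mathrm{path}}
\newcommand{\Loss}{\mathcal{L}^{(2)}}
\newcommand{\Ev}[1]{\mathrm{E}^{\mathrm{#1}}}

\title{Predictive Learning on Hidden Ising Trees:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that the Chow-Liu estimator learns all pairwise marginals of a tree-structured Ising model from samples whose bits are flipped independently with probability $q$. A sample complexity bound for this task is the main theorem of \citet{NKS}. That theorem is false in its printed generality: we exhibit a counterexample with very strong interactions and $q$ close to $1/2$. We prove the printed statement, with its constants, for all $q\le 0.45$, and for all $q$ when the interactions are at most $3$. For unrestricted parameters we prove a corrected bound, whose new term is necessary for this estimator up to a constant. The argument also gives their structure recovery theorem in full, and the noiseless theorem of \citet{BK}.
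\end{abstract}

\section{Introduction}

A graphical model describes a joint distribution by a graph of direct interactions. When the model is learned in order to make predictions, its low-order marginals matter more than its graph, and they can be estimated from samples too few to identify the graph.

We consider a \emph{hidden layer} $\mathbf X\in\{-1,+1\}^p$, $p\ge2$, drawn from an Ising model on an unknown tree $\T$. The learner sees $n$ independent copies of the \emph{observed layer} $\mathbf Y$, obtained by flipping each coordinate of $\mathbf X$ independently with probability $q\in[0,1/2)$. The estimator builds the tree of \citet{CL} from the noisy data and places debiased empirical correlations on its edges. \citet{NKS}, henceforth NKS, ask how many samples make all of its pairwise marginals accurate.

\subsection{A Motivating Example}\label{sec:example}

Take a chain of $d$ edges, each with correlation about $1-1/d$. The end-to-end correlation is of constant order, and it is estimated by a product of $d$ edge estimates. Without noise, each factor has variance of order $1/(dn)$, and the total is of order $1/n$. With a fixed amount of noise, each factor has variance of order $1/n$, and the total grows with $d$. This inflation of the variance is the quantity that our proof tracks. Theorem~\ref{thm:necessary} makes the example precise.

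\subsection{Learning Tree Models and Related Work}

\citet{BK} proved the noiseless guarantee. They separate the loss due to the graph from the loss due to the parameters. The first is bounded by induction, using a combinatorial ``two trees lemma''. The second is bounded by cutting paths at weak edges and applying a concentration inequality for products to each piece. NKS follow this plan. Since noise makes adjacent edge estimates dependent, they also compute conditional laws, bound the resulting biases, and apply a Bennett inequality for supermartingales. These are the closest earlier works, and we know of no other analysis of this estimator under this loss.

\citet{BBK} introduce a different algorithm, Chow-Liu++, which turns entrywise accurate correlations into an accurate tree model with no dependence on the interaction strengths. They also show that Chow-Liu itself lacks this property, so their guarantee does not cover the estimator studied here. \citet{TTZ} find exact asymptotics for structure recovery in homogeneous noisy models. \citet{BGPV} and \citet{DP} analyze Chow-Liu under global losses, which require at least linearly many samples in $p$.

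\subsection{Statement of Contributions}

\begin{itemize}
\item A proof of the predictive learning guarantee from three short lemmas. Beyond elementary probability, it uses only Hoeffding's inequality.
\item A counterexample to the printed bound of NKS, and a correction that is tight in its dependence on the accuracy.
\end{itemize}

Several ingredients are due to \citet{BK}: the use of ``correlation'', ``strong edge'' and ``cascade'' events, the comparison of two empirical correlations through their sum and difference, the telescoping of a product along a path, and the estimate behind \eqref{eq:swap} below. Lemma~\ref{lem:exchange} is a weighted substitute for their two trees lemma, proved with the standard exchange property of maximum spanning trees. Splitting a locally dependent sequence into independent subsequences is a classical device \citep{Hoeffding}. Section~\ref{sec:sketch} explains which steps of the earlier proofs disappear.

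\subsection{Notation}

Nodes are elements of $\{1,\dots,p\}$, and a \emph{pair} consists of two distinct nodes. Trees are identified with their edge sets. The edges on the path from $u$ to $v$ in $\T$ form the set $\tpath_\T(u,v)$, also written $\tpath_\T(g)$ when $g=(u,v)$. Empty products equal $1$. Table~\ref{tab:notation} lists the other symbols.

\begin{table}[ht]
\centering
\begin{tabular}{r|l}
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\alpha,\ \beta$& lower and upper bounds on the interaction strengths\\
$\kappa,\ t$& $(1-2q)^2$ and $\tanh\beta$\\
$\T,\ \Th$& hidden tree and Chow-Liu tree\\
$\mu_{uv},\ \mut_{uv},\ \rho_{uv}$& true, debiased empirical, and fitted correlations\\
$\eta,\ \delta$& target accuracy and failure probability\\
$V,\ R$& the functions of $(\beta,q)$ defined in \eqref{eq:VR}
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Summary of the Results}

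For an absolute constant $C$, accuracy $\eta$ is achieved with probability $1-\delta$ once
\[
n\ge C\,\frac{1+q\,\ee^{2\beta}}{(1-2q)^4}\,\max\{\eta^{-2},\ee^{2\beta}\}\log\frac p\delta .
\]
Exact structure recovery holds under the same condition with the maximum replaced by $\ee^{2\beta}/\tanh^2\alpha$. Thus noise multiplies both noiseless bounds by the same factor. Section~\ref{sec:main} gives the explicit statements, and the appendices contain the complete proofs.

\section{Preliminaries and Problem Statement}

\subsection{Hidden Ising Models on Trees}

The law of $\mathbf X$ is $\p(\mathbf x)\propto\exp\big(\sum_{(i,j)\in\T}\theta_{ij}x_ix_j\big)$, where $0<\alpha\le|\theta_{ij}|\le\beta<\infty$. The map $\mathbf x\mapsto\big(x_1,(x_ix_j)_{(i,j)\in\T}\big)$ is a bijection that turns $\p$ into a product measure. Hence the \emph{edge products} $X_iX_j$, $(i,j)\in\T$, are independent with means $\tanh\theta_{ij}$. Since $X_uX_v$ is the product of those on $\tpath_\T(u,v)$,
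\begin{equation}\label{eq:path}
\mu_{uv}\triangleq\E[X_uX_v]=\prod_{e\in\tpath_\T(u,v)}\mu_e .
\end{equation}
We observe $Y_i=N_iX_i$, where the signs $N_i$ are i.i.d., independent of $\mathbf X$, and equal to $-1$ with probability $q$. For a pair $g=(u,v)$ put $Z_g\triangleq Y_uY_v/\kappa$. Then $\E Z_g=\mu_g$ and $|Z_g|=1/\kappa$.

\subsection{The Estimator and Its Accuracy}

Let $\mut_g$ be the average of $Z_g$ over the $n$ samples. The Chow-Liu tree $\Th$ is a maximum spanning tree for the weights $|\mut_g|$, with ties broken arbitrarily. The estimator of NKS is
\[
\ph(\mathbf x)\triangleq\frac12\prod_{(i,j)\in\Th}\frac{1+x_ix_j\mut_{ij}}2 .
\]
It is a signed measure in general, and a probability distribution on the event used in our proof. The loss $\Loss$ is the largest total variation distance between corresponding pairwise marginals. The marginals of $\p$ are $(1+x_ux_v\mu_{uv})/4$, and the change of variables above applies to $\ph$ as well. Therefore
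\begin{equation}\label{eq:loss}
\Loss(\p,\ph)=\frac12\max_{u,v}|\rho_{uv}-\mu_{uv}|,
\qquad \rho_{uv}\triangleq\prod_{e\in\tpath_{\Th}(u,v)}\mut_e .
\end{equation}

\section{Main Results}\label{sec:main}

The function
\[
\phi(s)\triangleq\frac{\kappa^{-2}-s}{1-s}=1+\frac{\kappa^{-2}-1}{1-s},\qquad 0\le s<1,
\]
is nondecreasing and at least $\kappa^{-2}$. Our bounds are stated in terms of
\begin{equation}\label{eq:VR}
V\triangleq\phi(t^2)=\frac{1+(1-\kappa^2)\sinh^2\beta}{\kappa^2},
\qquad
R\triangleq\frac{\phi(t)}{1-t}=\frac{1-\kappa^2t}{\kappa^2(1-t)^2}.
\end{equation}

\subsection{Structure Learning from Noisy Samples}

\begin{theorem}[Sufficient samples for structure learning]\label{thm:structure}
Let $\delta\in(0,1)$. If $n\ge 8R\log(p^3/\delta)/\tanh^{2}\alpha$, then $\Th=\T$ with probability at least $1-\delta$.
\end{theorem}

The sufficient condition in Section 3.1 of NKS is $n\ge32R\log(2p^2/\delta)/\tanh^{2}\alpha$. Their structure theorem therefore follows for all parameter values.

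\subsection{Predictive Learning from Noisy Samples}

\begin{theorem}[Sufficient samples for predictive learning]\label{thm:main}
Let $\delta\in(0,1)$ and $\eta>0$. If
\begin{equation}\label{eq:ours}
n\ge\max\left\{\frac{50}{\kappa^2\eta^2},\ 128R,\ \frac{4V}{\eta^2}\right\}\log\frac{3p^3}\delta ,
\end{equation}
then $\Loss(\p,\ph)\le\eta$ with probability at least $1-\delta$.
\end{theorem}

At $q=0$ we have $V=1$ and $R\le\ee^{2\beta}$, which gives Theorem 3.3 of \citet{BK}. The main theorem of NKS (their Section 3.2) asserts the same conclusion under the condition
\begin{gather}
n\ge\max\{M_1,M_2,M_3\}\log\frac{6p^3}\delta,\label{eq:NKS}\\
M_1=\frac{512}{\kappa^2\eta^2},\qquad
M_2=\frac{1152\,\ee^{2\beta}B}{\kappa^2},\qquad
M_3=\frac{48\,\ee^{4\beta}}{\eta^2}\left(\frac{1-\kappa}{1-\kappa^2t^2}\right)^2,\notag
\end{gather}
where
\[
B=\max\left\{\frac{9+\kappa-t^2\kappa(9\kappa+1)}{10(1-t^2)},\ \Big(1+2\ee^\beta\sqrt{2q(1-q)t}\Big)^2\right\}.
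\]

\begin{corollary}[The bound of NKS]\label{cor:NKS}
Condition \eqref{eq:NKS} implies \eqref{eq:ours}, and hence the conclusion of Theorem~\ref{thm:main}, in each of the following cases:
\[
\text{\textup{(a)} } q\le0.45,\qquad \text{\textup{(b)} } \beta\le3,\qquad \text{\textup{(c)} } \eta\ge \ee^{-\beta}/16 .
\]
If $M_3$ is replaced by $M_3/(1-2q)^4$, the implication holds for all parameter values.
\end{corollary}

Some restriction or correction is unavoidable, because the estimator needs the last term of \eqref{eq:ours}.

\begin{theorem}[Necessary samples for the Chow-Liu estimator]\label{thm:necessary}
Let $d\ge2$ and $k\ge1$ be integers, and let $\cosh^2\beta=d$. Let $\T$ be a chain on $p=k(d+1)$ nodes with all $\theta_{ij}=\beta$. For every $q\in[0,1/2)$ and $z>0$,
\[
\limsup_{n\to\infty}\ \P\Big(\Loss(\p,\ph)\le z\sqrt{V/n}\Big)\le\P\big(|G|\le2\sqrt{\ee}\,z\big)^k,
\]
where $G$ is a standard Gaussian variable.
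\end{theorem}

Take $k>d$, so that $k\ge\sqrt p$. Let $\delta\le1/2$ and $z^2=c\log(p/\delta)$. For a small absolute constant $c$, the Gaussian tail satisfies $\P(|G|>2\sqrt\ee z)\ge2\delta/k$, and the right-hand side is at most $\ee^{-2\delta}<1-\delta$. On these chains, the order $V\eta^{-2}\log(p/\delta)$ is thus exact as $\eta\to0$.

\begin{corollary}[Counterexample]\label{cor:false}
There are a model and values of $q,\eta,n$ that satisfy \eqref{eq:NKS} with $\delta=1/2$, and for which $\P(\Loss(\p,\ph)\le\eta)<1/5$. This remains so if the numerical factors $512$, $1152$ and $48$ are replaced by any larger absolute constants.
\end{corollary}

\section{Discussion}

\subsection{Theorem~\ref{thm:main}: Outline of the Proof and Comparison with Prior Arguments}\label{sec:sketch}

\paragraph{Products along true paths.} Alternate edges of a path share no node, so their estimates are independent even with noise. Within each of the two classes, a new edge $e$ multiplies the accumulated error by $\mu_e$ and adds variance at most $V(1-\mu_e^2)/n$. The bound $V/n$ is preserved at every step. This observation (Lemma~\ref{lem:cascade}) replaces Appendix D of NKS, including the conditional laws, the bias terms and the optimization over path lengths.

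\paragraph{Comparing the two trees.} The two trees lemma concerns arbitrary spanning trees. Here one of the trees has maximum weight, and we can simply choose the lightest missed edge of the true path (Lemma~\ref{lem:exchange}).

\paragraph{Assembling the errors.} Let $D$ be the largest error of a fitted correlation, and consider a pair attaining it. If its true path was recovered, the product bound applies. Otherwise the exchange lemma splits its estimated path at one weak edge, which gives $D\le\eta+D/2$. There is no separation of graph and parameter losses, no segmentation of paths, and no induction on the estimated tree.

\subsection{The Gap in the Published Argument}

In the proof of their cascade bound (Appendix D), NKS bound a sum of conditional variances along a path of length $d$ by
\[
\frac d\kappa\left[\frac32(1-Ax)+\frac{A-1}2\right]x^{d-1},\qquad A=\kappa\big(1-t(1-\kappa)\big).
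\]
They take the maximizer to be $x=(A+2)(1-1/d)/3$, but the stationary point is this value divided by $A$. For $q>0$ we have $A<1$, and the expression tends to $d(1-A)/\kappa$ as $x\to1$. It is therefore not bounded uniformly in $d$ and $\beta$. This is the accumulation described in Section~\ref{sec:example}. The noiseless case has $A=1$ and is unaffected.

\section{Conclusion}

The guarantees for Chow-Liu on a hidden Ising tree follow from one comparison inequality, one recursion and one edge exchange. The cost of noise is the variance factor $V$. Its dependence on $\beta$ is a feature of the estimator: applied to the correlations $\mut_g$, the algorithm of \citet{BBK} needs only $O(\kappa^{-2}\eta^{-2}\log(p/\delta))$ samples. We make no claim that the term $128R$ in \eqref{eq:ours} is necessary.

\appendix

\section{Preliminaries for the Proofs}

\paragraph{Signs.} Since $\T$ is a tree, there are signs $\tau_i$ with $\tau_i\tau_j\theta_{ij}>0$ on every edge. Replacing $(X_i,Y_i)$ by $(\tau_iX_i,\tau_iY_i)$ multiplies each of $\mu_{uv},\mut_{uv},\rho_{uv}$ by $\tau_u\tau_v$. It changes neither the weights nor the loss. We may thus assume that $0<\mu_g\le t$ for all pairs $g$. The path from $u$ to $v$ lies in the union of the paths from $u$ to $w$ and from $w$ to $v$, so \eqref{eq:path} gives
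\begin{equation}\label{eq:triangle}
\mu_{uv}\ge\mu_{uw}\mu_{wv}\qquad\text{for all nodes }u,v,w.
\end{equation}

\paragraph{Sample means.} Hoeffding's inequality \citep{Hoeffding}, for i.i.d.\ variables in $[-1/\kappa,1/\kappa]$, states that
\begin{equation}\label{eq:hoeffding}
\P(|\mut_g-\mu_g|>\epsilon)\le2\exp(-n\kappa^2\epsilon^2/2).
\end{equation}
Next let $W$ have mean $m$ and variance at most $\sigma^2$, with $|W-m|\le h$. Let $\overline W$ be the average of $n$ independent copies. Since $\ee^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
\E\,\ee^{\lambda(\overline W-m)}\le\big(1+\lambda^2\sigma^2/n^2\big)^n\le \ee^{\lambda^2\sigma^2/n}\qquad\text{for }|\lambda|\le n/h .
\end{equation}

\section{Strong Edges and Proof of Theorem~\ref{thm:structure}}

\begin{lemma}[Comparison]\label{lem:compare}
For every pair $g$, and every edge $f\in\tpath_\T(g)$ with $f\ne g$,
\[
\P(|\mut_g|\ge1)\le2\ee^{-n/(8R)},\qquad
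\P(|\mut_g|\ge|\mut_f|)\le2\ee^{-n\mu_f^2/(8R)} .
\]
The first bound also holds when $g$ is an edge of $\T$.
\end{lemma}

\begin{proof}
Let $U=1$ for the first bound and $U=Z_f$ for the second. Put $r=\E U$ and $s=\mu_g/r\in(0,t]$. In both cases $|U|\le1/\kappa$ and $\E[UZ_g]\in\{s,s/\kappa\}$. Indeed, in $\kappa^2\E[Z_fZ_g]$ the hidden variables contribute $\prod_{e\in\tpath_\T(g)\setminus\{f\}}\mu_e=s$. The noise contributes $\kappa$ if $f$ and $g$ share a node, and $\kappa^2$ otherwise. Hence
\[
\E(U-Z_g)^2\le2(\kappa^{-2}-s)=2\phi(s)(1-s),\qquad
\E(U+Z_g)^2\le2\kappa^{-2}(1+s).
\]
So $W=U\pm Z_g$ satisfies \eqref{eq:mgf} with $m=r(1\pm s)$, $\sigma^2=2\phi(t)(1\pm s)$ and $h=4/\kappa$. The value $\lambda=-nr/(4\phi(t))$ is admissible because $\phi(t)\ge1/\kappa$, and it yields
\[
\P(\overline W\le0)\le \ee^{\lambda m+\lambda^2\sigma^2/n}
=\exp\left(-\frac{nr^2(1\pm s)}{8\phi(t)}\right)\le \ee^{-nr^2/(8R)} .
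\]
If $\overline W>0$ for both signs, then $|\mut_g|<\overline U$.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that $\tpath_\T(u,v)\not\subseteq\Th$. Then there are an edge $f\in\tpath_\T(u,v)$ and a step $g=(a,b)\ne f$ of the $\Th$-path from $u$ to $v$, traversed from $a$ to $b$, such that $|\mut_g|\ge|\mut_f|$ and deleting $f$ from $\T$ separates $\{u,a\}$ from $\{b,v\}$. In particular, $f\in\tpath_\T(g)$.
\end{lemma}

\begin{proof}
Choose $f\in\tpath_\T(u,v)\setminus\Th$ with $|\mut_f|$ smallest. Let $g=(a,b)$ be the first step of the $\Th$-path that leaves the component of $u$ in $\T-f$. The only edge of $\T$ leaving this component is $f\notin\Th$, so $g\notin\T$.

Deleting $g$ from $\Th$ separates $u$ from $v$, so some $f'\in\tpath_\T(u,v)$ joins the two components of $\Th-g$. Since $g\notin\T$, we have $f'\ne g$, and hence $f'\notin\Th$. Now $\Th-g+f'$ is a spanning tree. The maximality of $\Th$ and the choice of $f$ give $|\mut_g|\ge|\mut_{f'}|\ge|\mut_f|$.
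\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $\Th\ne\T$, apply Lemma~\ref{lem:exchange} to the endpoints of a missed edge. It gives $f\ne g$ with $f\in\tpath_\T(g)$ and $|\mut_g|\ge|\mut_f|$. There are fewer than $p^3/2$ choices of $(f,g)$, and $\mu_f\ge\tanh\alpha$. By Lemma~\ref{lem:compare}, each has probability at most $2\delta/p^3$.
\end{proof}

\section{Products along a Path}

Let $\Ev{unit}$ be the event that $|\mut_g|\le1$ for all pairs $g$.

\begin{lemma}[Cascade]\label{lem:cascade}
For every pair $(u,v)$ and every $\eta>0$,
\[
\P\bigg(\Ev{unit}\cap\bigg\{\Big|\prod_{e\in\tpath_\T(u,v)}\mut_e-\mu_{uv}\Big|>2\eta\bigg\}\bigg)\le4\ee^{-n\eta^2/(4V)} .
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1$, since otherwise the event is empty. Split the path into its odd-numbered and even-numbered edges. Fix one class $e_1,\dots,e_\ell$, and write $\mu_j,\mut_j$ for $\mu_{e_j},\mut_{e_j}$. These edges involve distinct edge products and disjoint sets of noise variables, so $\mut_1,\dots,\mut_\ell$ are independent. Let $C_j$ be the point of $[-1,1]$ nearest to $\mut_1\cdots\mut_{j-1}$, and define
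\[
S_0=0,\qquad S_j=\mu_jS_{j-1}+C_j(\mut_j-\mu_j).
\]
On $\Ev{unit}$ we have $C_j=\mut_1\cdots\mut_{j-1}$, and therefore $S_j=\mut_1\cdots\mut_j-\mu_1\cdots\mu_j$.

We claim that $\E\,\ee^{\lambda S_j}\le \ee^{\lambda^2V/n}$ for all $|\lambda|\le n\kappa/2$. This is clear for $j=0$. For $j\ge1$ we have $|Z_{e_j}-\mu_j|\le2/\kappa$ and $\Var Z_{e_j}=\kappa^{-2}-\mu_j^2\le V(1-\mu_j^2)$. Condition on $\mut_1,\dots,\mut_{j-1}$ and apply \eqref{eq:mgf} at $\lambda C_j$. Then use the claim for $j-1$ at $\lambda\mu_j$:
\[
\E\,\ee^{\lambda S_j}\le \ee^{\lambda^2V(1-\mu_j^2)/n}\;\E\,\ee^{\lambda\mu_jS_{j-1}}\le \ee^{\lambda^2V/n}.
\]
This proves the claim. The values $\lambda=\pm n\eta/(2V)$ are admissible because $\eta\le1\le\kappa V$. Markov's inequality then gives $\P(|S_\ell|>\eta)\le2\ee^{-n\eta^2/(4V)}$.

On $\Ev{unit}$, the true and estimated products over each class lie in $[-1,1]$. The error of the full product is thus at most the sum of the errors of the two classes.
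\end{proof}

\section{Predictive Learning: Proof of Theorem~\ref{thm:main}}

Put $\epsilon=\eta/5$. Consider $\Ev{unit}$ together with the events
\begin{align*}
\Ev{corr}&:\quad |\mut_g-\mu_g|\le\epsilon\ \text{ for all pairs } g,\\
\Ev{strong}&:\quad |\mut_g|<|\mut_f|\ \text{ whenever } f\in\tpath_\T(g),\ f\ne g\text{ and }\mu_f\ge1/4,\\
\Ev{cascade}&:\quad \textstyle\big|\prod_{e\in\tpath_\T(g)}\mut_e-\mu_g\big|\le2\eta\ \text{ for all pairs } g.
\end{align*}
Under \eqref{eq:ours}, each of $\ee^{-n\kappa^2\epsilon^2/2}$, $\ee^{-n/(128R)}$ and $\ee^{-n\eta^2/(4V)}$ is at most $\delta/(3p^3)$. By \eqref{eq:hoeffding} and Lemmas \ref{lem:compare} and~\ref{lem:cascade}, the probability that any of the four events fails is at most
\[
\binom p2\big(2+2+2(p-1)+4\big)\frac\delta{3p^3}\le\delta .
\]
Assume that all four hold. Let $(u,v)$ attain $D\triangleq\max_{u,v}|\rho_{uv}-\mu_{uv}|$. By \eqref{eq:loss}, we must show that $D\le2\eta$. If $\tpath_\T(u,v)\subseteq\Th$, the two paths from $u$ to $v$ coincide, and $\Ev{cascade}$ gives the bound.

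Otherwise take $f=(i,j)$ and $g=(a,b)$ from Lemma~\ref{lem:exchange}, with $i$ on the side of $u$ and $a$. By \eqref{eq:path},
\[
\mu_{uv}=\mu_{ui}\mu_f\mu_{jv},\qquad \mu_g=s\mu_f,\quad\text{where } s\triangleq\mu_{ia}\mu_{bj}\le1 .
\]
Since $|\mut_g|\ge|\mut_f|$, the event $\Ev{strong}$ gives $\mu_g\le\mu_f<1/4$, and $\Ev{corr}$ gives $(1-s)\mu_f\le2\epsilon$. By \eqref{eq:triangle},
\[
\mu_{uv}\ \ge\ \mu_{ua}\mu_g\mu_{bv}\ \ge\ (\mu_{ui}\mu_{ia})(s\mu_f)(\mu_{bj}\mu_{jv})\ =\ s^2\mu_{uv},
\]
and consequently
\begin{equation}\label{eq:swap}
|\mu_{ua}\mu_g\mu_{bv}-\mu_{uv}|\le(1-s^2)\mu_{uv}\le2(1-s)\mu_f\le4\epsilon .
\end{equation}
On the other hand, $\rho_{uv}=\rho_{ua}\mut_g\rho_{bv}$, and all fitted correlations lie in $[-1,1]$ by $\Ev{unit}$. Hence
\[
|\rho_{uv}-\mu_{ua}\mu_g\mu_{bv}|\le|\mut_g-\mu_g|+\mu_g\,|\rho_{ua}\rho_{bv}-\mu_{ua}\mu_{bv}|\le\epsilon+\tfrac14\cdot2D .
\]
Adding \eqref{eq:swap} gives $D\le5\epsilon+D/2$, that is, $D\le2\eta$. \qed

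\section{Comparison of Constants: Proof of Corollary~\ref{cor:NKS}}

The first term of \eqref{eq:ours} is at most $M_1$. Since $1/(1-t)\le\ee^{2\beta}$ and $1-\kappa^2\le2(1-\kappa)=8q(1-q)$,
\[
\kappa^2\phi(t)=1+\frac{(1-\kappa^2)t}{1-t}\le1+8q(1-q)t\,\ee^{2\beta}\le B .
\]
Thus $R\le\ee^{2\beta}B/\kappa^2$, and the second term is at most $M_2$. It remains to bound $4V/\eta^2$.

In case (b), $4\kappa^2V\le4\cosh^23<512$, so $4V/\eta^2\le M_1$. In case (c), $V\le\phi(t)\le B/\kappa^2$, so $4V/\eta^2\le1024\,\ee^{2\beta}B/\kappa^2\le M_2$.

For the other two claims, note that $\sqrt{M_1M_3}\ge156(1-\kappa)\ee^{2\beta}/(\kappa\eta^2)$, because $512\cdot48\ge156^2$. Using $4\sinh^2\beta\le\ee^{2\beta}$ in \eqref{eq:VR}, we obtain
\[
\frac{4V}{\eta^2}\le\frac{4+(1-\kappa^2)\ee^{2\beta}}{\kappa^2\eta^2}
\le\frac{M_1}{128}+\frac{1+\kappa}{156}\sqrt{M_1\cdot\frac{M_3}{\kappa^2}} .
\]
The right-hand side is always at most $\max\{M_1,M_3/\kappa^2\}$. In case (a) we have $\kappa\ge1/100$, so it is at most $\big(\frac1{128}+\frac{101}{156}\big)\max\{M_1,M_3\}\le\max\{M_1,M_3\}$. \qed

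\section{Proofs of Theorem~\ref{thm:necessary} and Corollary~\ref{cor:false}}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Divide the nodes into $k$ consecutive blocks of size $d+1$. For each block, form the product $\prod_e\mut_e$ over its $d$ internal edges. These $k$ products are i.i.d., since the blocks share no node. By Theorem~\ref{thm:structure}, $\P(\Th=\T)\to1$. On that event, $2\Loss(\p,\ph)\ge|\prod_e\mut_e-t^d|$ for every block.

By the multivariate central limit theorem and the delta method, $\sqrt n\,(\prod_e\mut_e-t^d)$ converges in law to a centered Gaussian variable of variance $\sigma^2=t^{2(d-1)}\Var\big(\sum_eZ_e\big)$. For distinct edges $e,e'$, the covariance of $Z_e$ and $Z_{e'}$ is $t^2(1/\kappa-1)\ge0$ if they are adjacent, and $0$ otherwise. Since $1-t^2=1/d$,
\[
\sigma^2\ge(1-1/d)^{d-1}\,d\,(\kappa^{-2}-t^2)\ge V/\ee .
\]
The limit superior is therefore at most $\P(\sigma|G|\le2z\sqrt V)^k\le\P(|G|\le2\sqrt\ee\,z)^k$.
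\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Use the chain of Theorem~\ref{thm:necessary} with $k=1$, and choose $q$ so that $\kappa=\ee^{-2\beta}$. Then $M_3\le48/(\kappa^2\eta^2)\le M_1$. Put
\[
\delta=\tfrac12,\qquad L=\log\big(12(d+1)^3\big),\qquad \eta_n=\sqrt{512L/(\kappa^2n)} .
\]
With $\eta=\eta_n$ we have $M_1L=n$, while $M_2$ does not depend on $n$. So \eqref{eq:NKS} holds for all large $n$.

Since $\kappa\le1/\cosh^2\beta=1/d$, we have $\kappa^2V=d(1-\kappa^2t^2)\ge d-1$. Hence $\eta_n\le z\sqrt{V/n}$ with $z=\sqrt{512L/(d-1)}$. The Gaussian density is at most $1/\sqrt{2\pi}$, so Theorem~\ref{thm:necessary} gives
\[
\limsup_{n\to\infty}\ \P\big(\Loss(\p,\ph)\le\eta_n\big)\le\frac{4\sqrt\ee\,z}{\sqrt{2\pi}}\le3\sqrt{\frac{512L}{d-1}} .
\]
For $d=10^7$ we have $L<51$, and this bound is below $0.16$. If the three numerical factors are replaced by constants at most $C$, the same argument applies with $C$ in place of $512$. The resulting bound still tends to $0$ as $d\to\infty$.
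\end{proof}

\end{document}
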